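\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{thmx}{Theorem}
\renewcommand{\thethmx}{\Alph{thmx}}
\newtheorem*{assumptions}{Assumptions}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\re}{\mathrm{e}}
\newcommand{\lref}{\lambda_{\mathrm{ref}}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\BPS}{\textsf{BPS}}
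\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\vol}{vol}
\setlist[enumerate,1]{label=\textup{(\textsc{\alph*})}}

\title[The Bouncy Particle Sampler with an optimal Lyapunov function]{Exponential Ergodicity of the Bouncy Particle Sampler with an Optimal Lyapunov Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Bouncy Particle Sampler is known to be $V$-uniformly ergodic under tail and curvature conditions on the potential $U$. The available Lyapunov functions are exponential in $U$ or in a power of $U$, and they give poor burn-in bounds when the tails are thinner in some directions than in others. We show that for log-concave targets satisfying a first-order cone condition, and for a class of their perturbations, one can take $\log V$ of order $|x|$, for every constant refreshment rate. This is optimal, and it determines the mixing time from a distant point $x$ up to constant factors. No bound on the growth or on the Hessian of $U$ is needed. The cone condition holds automatically for log-concave generalised linear models such as Poisson regression. The proof shows that the trajectory is approximately a self-contracted curve. For general targets we construct a Lyapunov function from the smallest slope of $U$ on its level sets, and we show by example that the mixing time can then be superlinear. Our results cover every potential in the main theorem of Deligiannidis, Bouchard-C\^ot\'e and Doucet, without their restrictions on the refreshment rate.
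\end{abstract}

\maketitle

\section{Introduction}
Consider a target distribution $\bar\pi(\mathrm{d}x)=\zeta^{-1}\re^{-U(x)}\rd x$ on $\R^d$, $d\geq2$, with a continuously differentiable potential $U$. The Bouncy Particle Sampler (\BPS) of \cite{PdW,BVD} is a piecewise deterministic Markov process that samples from $\bar\pi$ using only $\nabla U$. A particle travels along straight lines at unit speed, is reflected at random times off the level sets of $U$, and has its velocity refreshed at a rate $\lref$. If the process is $V$-uniformly ergodic, it is close to equilibrium after a time of order $\log V$, evaluated at the starting point. The size of the Lyapunov function $V$ therefore measures the burn-in. A particle started at $x$ needs time about $|x|$ to reach the bulk of $\bar\pi$, so $\log V$ cannot grow more slowly than $|x|$.

Deligiannidis, Bouchard-C\^ot\'e and Doucet \cite[Theorem~3.1]{DBD} established $V$-uniform ergodicity, with $\log V$ of order $U$, for potentials with bounded Hessian. They require either that $|\nabla U|\to\infty$ and $\lref$ is large, or that $\varliminf|\nabla U|>0$ and $\lref$ is small. As observed in \cite{DGM}, their proof in the second case uses that the Hessian vanishes at infinity. For thinner tails they let $\lref$ depend on the position. Durmus, Guillin and Monmarch\'e \cite{DGM} removed the restriction on $\lref$ in the first case. They also obtained $\log V$ of order $U^\varsigma$, for any constant rate, when $|\nabla U|\geq cU^{1-\varsigma}$ and the first two derivatives of $U$ satisfy suitable upper bounds. This is of order $|x|$ when $U$ grows like the same power of $|x|$ in all directions, but not in general; see Table~\ref{table}.

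Hypocoercivity gives exponential convergence in $L^2$ for every refreshment rate, under a Poincar\'e inequality and a condition on the Hessian \cite{ADNR,LW}. The resulting burn-in bound is proportional to the R\'enyi divergence of the initial law, which is typically of order $U(x)$ for a law concentrated near $x$. For Gaussian velocities, under a logarithmic Sobolev inequality and Hessian bounds, Lu and Luo \cite{LL1,LL2} reduce this to roughly the square root of the divergence by tuning $\lref$ to the initial law. This matches $|x|$ only for quadratic growth. Agrawal, Bierkens, Kamatani and Roberts \cite{ABKR} study the transient phase for the potentials $U/\varepsilon$, with $U$ smooth and strictly convex, as $\varepsilon\to0$ with a fixed starting point. For homogeneous $U$ this is a rescaled form of a distant start.

We prove here that the order $\log V\asymp|x|$ is attained, for every constant $\lref>0$, by all convex potentials that satisfy a cone condition on the direction of $\nabla U$. The potential need only be $C^1$. It may grow arbitrarily fast, and at unrelated rates in different directions. Convexity of the sublevel sets together with a radial growth condition suffices, and perturbations with a smaller gradient are allowed. A second theorem treats non-convex targets under an upper bound on the Hessian. It covers all the potentials of \cite[Theorem~3.1]{DBD}, as stated there, for every $\lref>0$, and it gives $\log V=o(U)$ for them whenever $|\nabla U|\to\infty$.

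In the convex case we do not guess a Lyapunov function. We first show that the particle leaves a distant ball of radius $L$ in time $o(L^2)$. Over such a time the noise from refreshment moves it by only $o(L)$, while bounces push it towards every point of lower potential. At scale $L$ the trajectory is thus approximately \emph{self-contracted} in the sense of \cite{DLS}. Self-contracted curves have length at most a constant times their diameter, by the mean width argument of Manselli and Pucci \cite{MP}, developed in \cite{DDDL,DDD}. We adapt that argument to allow additive errors. Our test functions correct a function of $x$ by a term linear in the velocity, as is usual for run-and-tumble processes \cite{MW,EY}.

Section~\ref{sec:background} fixes notation and Section~\ref{sec:main} states the results. Section~\ref{sec:aux} collects lemmas on \BPS{} and on curves, and Section~\ref{sec:proofs} contains the main proofs.

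\section{Background and notation}\label{sec:background}
We write $B(x,r)$ for the closed Euclidean ball, $\psi$ for the uniform distribution on $\Sp$, and $\osc_Df=\sup_Df-\inf_Df$. The state space is $\mathcal Z=\R^d\times\Sp$, with points $z=(x,v)$, and $\pi=\bar\pi\otimes\psi$. The letters $c,C$ denote positive constants which may change from line to line. They may depend on the potential, on $d$ and on $\lref$, but not on the starting point.

\subsection{Exponential ergodicity and mixing times}
For a signed measure $\mu$ and $V:\mathcal Z\to[1,\infty)$, let $\|\mu\|_V=\sup_{|f|\leq V}|\mu(f)|$. A Markov semigroup $\{P^t\}$ is \emph{$V$-uniformly ergodic} if, for some $D<\infty$ and $\rho<1$,
\begin{equation}\label{eq:vunif}
\|P^t(z,\cdot)-\pi\|_V\leq DV(z)\rho^t,\qquad z\in\mathcal Z,\ t\geq0 .
\end{equation}
Since $\|\mu\|_{V^\theta}\leq\|\mu\|_1^{1-\theta}\|\mu\|_V^\theta$, it is then $V^\theta$-uniformly ergodic for every $\theta\in(0,1)$. For this reason we compare Lyapunov functions by the order of growth of $\log V$. The mixing time from $z$ is
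\[
\tmix(z)=\inf\Big\{t\geq0:\sup_A|P^t(z,A)-\pi(A)|\leq\tfrac14\Big\},
\]
and \eqref{eq:vunif} implies $\tmix(z)\leq C(1+\log V(z))$.

\subsection{The Bouncy Particle Sampler}
Let $n=\nabla U/|\nabla U|$, with $n=0$ at critical points, and $R(x)v=v-2\ip{v}{n(x)}n(x)$. For a constant $\lref>0$, \BPS{} is the process $Z_t=(X_t,V_t)$ with generator
\begin{equation}\label{eq:gen}
\mathcal Lf=\ip{\nabla_xf}{v}+\ip{\nabla U(x)}{v}_+\big[f(x,R(x)v)-f(x,v)\big]
+\lref\int\big[f(x,w)-f(x,v)\big]\psi(\mathrm{d}w).
\end{equation}
The two kinds of jumps are called bounces and refreshments. The speed is one and the rates are locally bounded. Hence the process does not explode, and Dynkin's formula holds for $C^1$ functions at bounded stopping times. Unit speed also gives
\begin{equation}\label{eq:lower}
\tmix(x,v)\geq|x|-C .
\end{equation}
We write $\P^z$ and $\E^z$ for the process started at $z$. The refreshment times $S_1<S_2<\cdots$ form a Poisson process. The sequence $(X_{S_k})_{k\geq1}$ is a Markov chain, whose kernel $Q(x,\cdot)$ is the law of $X_{S_1}$ when $X_0=x$ and $V_0\sim\psi$. Finally, set
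\[
\beta(x,v)=\ip{v}{n(x)}_+^2 .
\]

\section{Main results}\label{sec:main}
Throughout, $\lref>0$ is an arbitrary constant.

\begin{assumptions}\leavevmode
\begin{itemize}
\item[\textup{(A0)}] $U:\R^d\to[0,\infty)$ is continuously differentiable and $\int\re^{-U}<\infty$.
\item[\textup{(A1)}] There are $r\in(0,1)$ and $R_0>0$ such that, for each $x$ with $|x|\geq R_0$, some unit vector $e=e(x)$ satisfies
\[
\ip{\nabla U(y)}{e}\geq r\,(1+|\nabla U(y)|)\qquad\text{for all }y\in B(x,r).
\]
\end{itemize}
\end{assumptions}

\begin{remark}\label{rem:cone}
The cone condition (A1) says that in the tails the gradient stays away from zero and nearby gradients lie in a common cone. It holds if $\varliminf_{|x|\to\infty}|\nabla U|>0$ and $\|\nabla^2U\|\leq M(1+|\nabla U|)$. Indeed, Gronwall's lemma then gives $|\nabla U(y)-\nabla U(x)|\leq(\re^{M|y-x|}-1)(1+|\nabla U(x)|)$, and we can take $e=n(x)$. In particular, (A1) holds under the hypotheses of \cite[Theorems~3.1 and~3.2]{DBD}.
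\end{remark}

\begin{table}[t]
\centering
\begin{tabular}{lcccc}
\toprule
$U(x)$ & $|x|^2$ & $(1+x_1^2)^{3/4}+x_2^2$ & $x_1^4+x_2^{12}$ & $\re^{x_1}+|x|^2$\\
\midrule
\cite[Theorems 3.1, 3.2]{DBD} & $|x|^2$ & $|x|^2$ & $|x|^{12}$ & not covered\\
\cite[Theorems 1, 2]{DGM} & $|x|$ & $|x|^{4/3}$ & $|x|^3$ & not covered\\
Theorem~\ref{thm:linear} & $|x|$ & $|x|$ & $|x|$ & $|x|$\\
\bottomrule
\end{tabular}
\medskip
\caption{Order of $\log V$ in the worst direction for four potentials on $\R^2$. In the first row, the first two entries need a large refreshment rate and the third needs a position-dependent one.}\label{table}
\end{table}

\subsection{Log-concave targets and their perturbations}
Our main result is the following.

\begin{theorem}\label{thm:linear}
Assume \textup{(A0)}, \textup{(A1)} and one of the following conditions.
\begin{enumerate}
\item $U=U_0+W$, where $U_0,W\in C^1$, the sublevel sets of $U_0$ are convex, and for some non-decreasing $\gamma:(0,\infty)\to(0,\infty)$,
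\[
\ip{x}{\nabla U_0(x)}\geq\gamma(|x|)\,|x|\ \text{ for large }|x|,\qquad
\lim_{|x|\to\infty}\frac{|\nabla W(x)|}{\gamma(|x|/2)}=0 .
\]
\item $\varliminf_{|x|\to\infty}\ip{x/|x|}{n(x)}>0$.
\end{enumerate}
Then for every $\kappa>0$ there are $a,C>0$ and a function $V$ with
\[
C^{-1}\re^{a|x|}\leq V(x,v)\leq C\re^{\kappa|x|}
\]
such that \BPS{} is $V$-uniformly ergodic. In particular, for all $(x,v)\in\mathcal Z$,
\[
|x|-C\leq\tmix(x,v)\leq C(1+|x|).
\]
\end{theorem}

Condition (\textsc a) holds with $W=0$ for every convex $U$ satisfying (A0). Such a $U$ tends to infinity, and for large $s$ one can take $\gamma(s)=\min_{|x|=s}(U(x)-U(0))/s$. If $U_0$ is convex and superlinear, then $\gamma\to\infty$ and any $W$ with bounded gradient is allowed, so the target may be multimodal. Condition (\textsc b) is the angle condition used for the random walk Metropolis algorithm in \cite{JH}. Together with $\varliminf|\nabla U|>0$ it implies (A1), with $e=x/|x|$.

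\begin{remark}
The theorem identifies all possible prefactors in total variation. Under its assumptions, a function $M\geq1$ satisfies $\|P^t(z,\cdot)-\pi\|_1\leq DM(z)\rho^t$ for some $D<\infty$ and $\rho<1$ if and only if
\[
\varliminf_{|x|\to\infty}\ \inf_v\frac{\log M(x,v)}{|x|}>0 .
\]
Necessity follows from \eqref{eq:lower}. A smaller $V$ does control fewer test functions in \eqref{eq:vunif}, but ours still dominates every function of polynomial growth.
\end{remark}

\begin{example}[Generalised linear models]\label{ex:glm}
Let $U(x)=\sum_{i=1}^m\phi_i(\ip{a_i}{x})$ satisfy (A0), where $a_i\in\R^d$ and the $\phi_i:\R\to\R$ are arbitrary convex $C^1$ functions. We check in Section~\ref{sec:examples} that (A1) always holds, so Theorem~\ref{thm:linear} applies. This includes the posteriors of logistic, probit and Poisson regression with any design matrix, under a Gaussian prior, a product prior with convex $C^1$ potential, or a flat prior when the posterior is proper.
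\end{example}

\begin{remark}
Convex potentials with ever sharper valleys can violate (A1), and we do not know whether the theorem holds for them. We do not track the dependence of the constants on $d$. All bounds concern the time of the process, not the number of bounces.
\end{remark}

\subsection{General targets}
For $U\in C^2$, let $\Lambda(x)$ be the largest eigenvalue of $\nabla^2U(x)$.

\begin{theorem}\label{thm:general}
Assume \textup{(A0)}, \textup{(A1)} and $U\in C^2$.
\begin{enumerate}
\item Let $g:[0,\infty)\to(0,\infty)$ be continuous, non-decreasing and unbounded. Suppose that $|\nabla U(x)|\geq g(U(x))$ for large $|x|$ and that $\varlimsup_{|x|\to\infty}\Lambda(x)/g(U(x))^2\leq0$. Then \BPS{} is $V$-uniformly ergodic with
\[
V(x,v)=\re^{\Psi(x)},\qquad\Psi(x)=\int_0^{U(x)}\frac{\mathrm{d}u}{g(u)} .
\]
\item Suppose that $\sup_x\Lambda(x)<\infty$. Then for every $\kappa>0$, \BPS{} is $V$-uniformly ergodic for some $V\leq C\re^{\kappa U}$.
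\end{enumerate}
\end{theorem}

By Remark~\ref{rem:cone}, part (\textsc b) applies to every potential in \cite[Theorem~3.1]{DBD}. If in addition $|\nabla U|\to\infty$, part (\textsc a) applies with some $g$, and $\Psi=o(U)$. The choice $g(u)=c(1+u)^{1-\varsigma}$ gives the Lyapunov functions of \cite[Theorem~1]{DGM}. The next example shows that Theorem~\ref{thm:linear} needs a geometric condition such as (\textsc a) or (\textsc b), and that the order of $\Psi$ cannot be improved in general.

\begin{proposition}\label{prop:spiral}
Let $U\geq0$ be a smooth function on $\R^2$, given in polar coordinates $(s,\vartheta)$ by
\[
U=s^{3/2}\big(2-\cos(\vartheta-s^{1/4})\big),\qquad s\geq1 .
\]
Then $\nabla^2U$ is bounded and $|\nabla U|\to\infty$. Theorem~\ref{thm:general}\textup{(\textsc a)} applies with $\Psi$ of order $|x|^{5/4}$, and for large $R$,
\[
cR^{5/4}\leq\sup_{|x|=R,\ v\in\Sp}\tmix(x,v)\leq CR^{5/4}.
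\]
\end{proposition}

\subsection{A Central Limit Theorem}
As in \cite{DBD}, exponential ergodicity yields a limit theorem for ergodic averages.

\begin{corollary}\label{cor:clt}
Under the assumptions of Theorem~\ref{thm:linear}, let $f:\mathcal Z\to\R$ be measurable and bounded by a polynomial in $|x|$. Then, from every starting point, $T^{-1/2}\int_0^T[f(Z_t)-\pi(f)]\rd t$ converges in law to a centred, possibly degenerate, normal distribution as $T\to\infty$.
\end{corollary}

\section{Auxiliary results}\label{sec:aux}
We rely on the following standard criterion.

\begin{thmx}[{\cite[Theorems~15.0.1 and~16.0.1]{MT}}]\label{thm:MT}
Let $P$ be an irreducible aperiodic Markov kernel with invariant probability $\pi$. Suppose that $PV\leq\rho V+b\one_K$ for a finite function $V\geq1$, a small set $K$, and constants $\rho<1$, $b<\infty$. Then $\pi(V)<\infty$, and $\|P^k(z,\cdot)-\pi\|_V\leq DV(z)\bar\rho^{\,k}$ for some $D<\infty$, $\bar\rho<1$ and all $z$ and $k$.
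\end{thmx}

Invariance of $\pi$ and smallness of compact sets are known for smoother potentials \cite{DBD,DGM}. The next two lemmas include short proofs under (A0).

\begin{lemma}\label{lem:inv}
The measure $\pi$ is invariant for \BPS, and $Q$ is reversible with respect to $\bar\pi$.
\end{lemma}
\begin{proof}
For $f\geq0$ let $\Theta f(x,v)=f(x,-v)$ and
\begin{align*}
\mathcal T_tf(x,v)&=\exp\Big\{-\lref t-\int_0^t\ip{\nabla U(x+sv)}{v}_+\rd s\Big\}f(x+tv,v),\\
\mathcal Jf(x,v)&=\ip{\nabla U(x)}{v}_+f(x,R(x)v)+\lref\int f(x,w)\psi(\mathrm{d}w).
\end{align*}
The substitution $y=x+tv$ and the identity
\[
U(x)+\int_0^t\ip{\nabla U(x+sv)}{v}_+\rd s=U(x+tv)+\int_0^t\ip{\nabla U(x+sv)}{-v}_+\rd s
\]
show that the adjoint of $\mathcal T_t$ with respect to $\pi$ is $\Theta\mathcal T_t\Theta$. The substitution $v\mapsto R(x)v$ shows that the adjoint of $\mathcal J$ is $\Theta\mathcal J\Theta$. Decomposing according to the number of jumps gives $P^t=\sum_{k\geq0}\int\mathcal T_{t_0}\mathcal J\mathcal T_{t_1}\cdots\mathcal J\mathcal T_{t_k}$, the integrals being over $t_0+\dots+t_k=t$. So the adjoint of $P^t$ is $\Theta P^t\Theta$, and applying it to the constant $1$ proves invariance.

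The same argument applies to the semigroup $P_0^t$ without refreshment. Thus $\pi(f_1P_0^tf_2)=\pi(f_2P_0^tf_1)$ when $f_1,f_2$ depend on $x$ only. Integrating against $\lref\re^{-\lref t}\rd t$ gives the reversibility of $Q$.
\end{proof}

Let $\sigma_R=\inf\{t\geq0:|X_t|\leq R\}$.

\begin{lemma}\label{lem:criterion}\leavevmode
\begin{enumerate}
\item Let $V\geq1$ be measurable and locally bounded. If $P^1V\leq\rho V$ and $\sup_{s\leq1}P^sV\leq CV$ for all large $|x|$, with $\rho<1$, then \BPS{} is $V$-uniformly ergodic.
\item Suppose that $\P^z(\sigma_R>t)\leq C\re^{\Phi(x)-ct}$ for all $z$ and $t$, where $\Phi\geq0$ is locally bounded. Then \BPS{} is $V$-uniformly ergodic for some $V$ with $\re^{c(|x|-R)/2}\leq V\leq C'\re^{\Phi(x)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $|x|\leq R$ and $t\geq R+3$. Consider the event that $[0,t]$ contains no bounce and exactly two refreshments, the first before time $1$. Put $y=(S_2-S_1)V_{S_1}$. On this event $(S_1,y,V_{S_2})$ has a density with respect to $\mathrm{d}s\rd y\,\psi(\mathrm{d}w)$ which is bounded below on $\{s\leq1,\ |y|\leq t-s\}$ by a positive constant depending on $R$ and $t$. Given $S_1=s$ and $V_{S_2}=w$,
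\[
X_t=x+sv+y+(t-s-|y|)w .
\]
This map of $y$ is $2$-Lipschitz. It sends the sphere $|y|=\ell$ onto the sphere with centre $x+sv+(t-s-\ell)w$ and radius $\ell$. By the intermediate value theorem in $\ell\in[0,t-s]$, its image contains $B(x+sv,t-s)\supset B(0,1)$. Hence $P^t(z,\cdot)\geq c(R,t)\,\mathrm{Leb}|_{B(0,1)}\otimes\psi$. It follows that $P^1$ is irreducible and aperiodic, and that bounded sets are small.

Under (\textsc a), Theorem~\ref{thm:MT} gives \eqref{eq:vunif} at integer times. Other times follow from $\|P^{k+s}(z,\cdot)-\pi\|_V\leq D\bar\rho^{\,k}P^sV(z)$. For (\textsc b), take $V(z)=\E^z\re^{c\sigma_R/2}$. It satisfies the stated bounds, and $P^sV=\re^{-cs/2}V$ when $s\leq1$ and $|x|>R+1$.
\end{proof}

From now on we assume (A1). After halving $r$ and increasing $R_0$, we may take $e(\cdot)$ constant on the cells of a fine grid, hence measurable. Put $h=r/6$ and $\delta=rh/8$. For $|x|\geq R_0$ define the balls
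\[
D_j=D_j(x)=B(x-jh\,e(x),\delta)\subset B(x,r),\qquad j=0,1,2,3 .
\]
Let $m_0$ be their common volume and $\nu_j^x$ the uniform distribution on $D_j(x)$. If $y\in D_i$ and $y'\in D_j$ with $i<j$, then $y-y'$ is within $2\delta$ of $(j-i)he$. So (A1) gives
\begin{equation}\label{eq:order}
\ip{\nabla U(q)}{y-y'}\geq\delta\,(1+|\nabla U(q)|),\qquad q\in B(x,r).
\end{equation}
In particular $U(y')\leq U(y)-\delta$. Therefore $m_0\re^{-U(x)}\leq\int_{D_1(x)}\re^{-U}$, and $U(x)\to\infty$ as $|x|\to\infty$.

\begin{lemma}\label{lem:moves}
There is $c_0\in(0,1)$ such that the following hold for all $z=(x,v)$ with $|x|\geq R_0$.
\begin{enumerate}
\item For $j=1,2,3$, we have $Q(x,\cdot)\geq c_0\nu_j^x$ and $\P^z(S_2\leq3/4,\ Z_{S_2}\in\cdot\,)\geq c_0\,\nu_j^x\otimes\psi$.
\item $\P^z\big(\int_0^1\one_{D_1(x)}(X_t)\,|\nabla U(X_t)|\,\beta(Z_t)\rd t\geq c_0\big)\geq c_0$.
\item $\E^z\int_0^1\beta(Z_t)\rd t\geq c_0/(1+\osc_{D_2(x)}U)$.
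\end{enumerate}
\end{lemma}
\begin{proof}
(\textsc a) By \eqref{eq:order}, no bounce can occur on a segment leading from $D_0$ to $D_j$. An exponential time multiplied by an independent uniform direction has a density bounded below on the unit ball. This proves the claim for $Q$. With probability $1-\re^{-\lref\delta}$ we have $S_1\leq\delta$, and then $X_{S_1}\in D_0$. Apply the same argument to the flight from $S_1$ to $S_2$. When it leads straight to $D_j$ we have $S_2\leq3h+3\delta\leq3/4$, and $V_{S_2}\sim\psi$ is independent of the past.

For the other two parts, let $D_j'$ be the ball concentric with $D_j$ of radius $\delta/2$. By (\textsc a) and the strong Markov property, it suffices to consider the time interval $[0,\delta/2]$ for a process started at $(y,w)$, with $y$ uniform in $D_j'$ and $|w-e|\leq r/2$. On $B(x,r)$ we have $\ip{\nabla U}{w}\geq\frac r2(1+|\nabla U|)$, and so $\ip{n}{w}\geq r/2$. The probability of no jump up to time $s\leq\delta/2$ is $\exp\{-\lref s-U(y+sw)+U(y)\}$.

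(\textsc b) Take $j=1$. Along the ray, $U$ increases by $r\delta/4$ within time $\delta/2$. With probability at least $\re^{-\lref\delta/2-r\delta/4}$ there is no jump before it has done so. Since $|\nabla U|\beta\geq\frac r2\ip{\nabla U}{w}$, the integral is then at least $r^2\delta/8$.

(\textsc c) Take $j=2$. Since $\ip{\nabla U}{w}\geq0$, integrating along the chords of $D_2$ parallel to $w$ gives
\[
\int_{D_2'}[U(y+sw)-U(y)]\rd y\leq s\int_{D_2}\ip{\nabla U(y)}{w}\rd y\leq Cs\osc_{D_2}U .
\]
Before the first jump $\beta\geq r^2/4$. By Jensen's inequality, the expectation is therefore at least $c\int_0^{\delta/2}\exp\{-Cs\osc_{D_2}U\}\rd s$, which proves the claim.
\end{proof}

The next lemma is deterministic. It is a version with additive errors of the length bound of \cite{MP,DDDL}. That the mean width argument tolerates slightly obtuse angles is also used in \cite{DDD}.

\begin{lemma}\label{lem:curve}
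Let $U_0:\R^d\to\R$ be continuous, with a global minimiser $x_*$. Let $(X_t)$ be a continuous curve, let $0=T_0\leq\dots\leq T_N$, and let $\xi_0,\dots,\xi_{N-1}\geq0$. Suppose that
\begin{equation}\label{eq:contract}
|X_t-p|\leq|X_s-p|+\xi_k\quad\text{whenever }T_k\leq s\leq t\leq T_{k+1}\text{ and }U_0(p)\leq\min_{[s,t]}U_0(X_\cdot).
\end{equation}
Then, with $C_d$ depending only on $d$,
\[
\sum_{k<N}|X_{T_{k+1}}-X_{T_k}|\leq C_d\Big(|X_0-x_*|+\sum_{k<N}\xi_k\Big).
\]
\end{lemma}
\begin{proof}
Write $x_k=X_{T_k}$ and $E_{ik}=\xi_i+\dots+\xi_{k-1}$. Fix $i<N$. For $k>i$, let $p_k$ minimise $U_0$ on the arc $\{X_t:T_i\leq t\leq T_k\}$. Repeated use of \eqref{eq:contract} gives
\begin{equation}\label{eq:pk}
|x_k-p_k|\leq E_{ik},\qquad|x_j-p_k|\leq|x_i-p_k|+E_{ij}\quad(i<j\leq k).
\end{equation}
Taking $j=i+1$ and using the triangle inequality, we get
\begin{equation}\label{eq:step}
|x_{i+1}-x_i|\leq2|x_k-x_i|+3E_{ik}.
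\end{equation}

Let $\eta=(2d+2)^{-1/2}$ and $\varepsilon=\eta^2/3$. Call $k>i$ \emph{far} if $E_{ik}<\varepsilon|x_k-x_i|$, and in that case let $u_k$ be the unit vector along $x_k-x_i$. Suppose that $j\leq k$ are both far, and let $u$ be the unit vector along $p_k-x_i$. The first inequality in \eqref{eq:pk} gives $|u-u_k|\leq2\varepsilon$. The second gives $\ip{p_k-x_j}{u}\leq\ip{p_k-x_i}{u}+E_{ij}$, whence $\ip{u_j}{u}\geq-\varepsilon$. Thus $\ip{u_j}{u_k}\geq-\eta^2$.

A convex combination of $d+1$ of the vectors $u_k$ therefore has squared norm at least $1/(d+1)-\eta^2=\eta^2$. By Carath\'eodory's theorem, their convex hull is at distance at least $\eta$ from the origin. So there is a unit vector $q$ with $\ip{q}{u_k}\geq\eta$ for all far $k$; if no index is far, any $q$ will do. For $\theta\in\Sp$ with $|\theta-q|\leq\eta/2$ and every $k>i$,
\begin{equation}\label{eq:cap}
\ip{x_k-x_i}{\theta}+\frac3\varepsilon E_{ik}\geq\frac\eta2\big(|x_k-x_i|+E_{ik}\big)\geq\frac\eta6|x_{i+1}-x_i| .
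\end{equation}
The first inequality follows from the choice of $q$ if $k$ is far, and from $|x_k-x_i|\leq E_{ik}/\varepsilon$ otherwise. The second is \eqref{eq:step}.

Now let $f_i(\theta)=\min_{i\leq k\leq N}\{\ip{x_k}{\theta}+3E_{0k}/\varepsilon\}$. Then $f_{i+1}\geq f_i$ on $\Sp$. By \eqref{eq:cap}, $f_{i+1}-f_i\geq\frac\eta6|x_{i+1}-x_i|$ on a cap whose measure $c_d>0$ depends only on $d$. Summing over $i$,
\[
\frac{c_d\eta}6\sum_{i<N}|x_{i+1}-x_i|\leq\int(f_N-f_0)\rd\psi\leq\max_k|x_N-x_k|+\frac3\varepsilon E_{0N}.
\]
Finally, \eqref{eq:contract} with $p=x_*$ gives $|x_k-x_*|\leq|x_0-x_*|+E_{0N}$ for every $k$.
\end{proof}

The last lemma bounds how far the particle climbs. It is not used for Theorem~\ref{thm:linear}.

\begin{lemma}\label{lem:ascent}
Let $U\in C^2$, let $g$ be continuous and non-decreasing, and let $0<\varepsilon\leq1/4$. Suppose that $g(U)\geq1/\varepsilon$ and $\Lambda\leq\varepsilon^2g(U)^2$ on $B(x,1)$. Then
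\[
\E^z\re^{I}\leq\re^{C\varepsilon},\qquad\text{where}\quad I=\int_0^1\frac{\ip{\nabla U(X_t)}{V_t}_+}{g(U(X_t))}\rd t
\]
and $C$ depends only on $\lref$.
\end{lemma}
\begin{proof}
Write $w_t=\ip{\nabla U(X_t)}{V_t}$ and $g_t=g(U(X_t))$. Call a bounce at time $s$ \emph{hard} if $w_{s-}>\varepsilon g_s$, and let $J$ be the sum of $1/g_s$ over the hard bounces in $[0,1]$. Just after a hard bounce, $w_s<-\varepsilon g_s$. As long as $w<0$ and no refreshment occurs, there is no bounce and $U$ decreases, so $\dot w\leq\varepsilon^2g_s^2$. If the next jump in $[0,1]$ is a bounce, it therefore comes at least $1/(\varepsilon g_s)$ later. The hard bounces followed by another bounce thus contribute at most $\varepsilon$ to $J$ in total. If $N$ is the number of refreshments in $[0,1]$, there are at most $N+1$ other hard bounces. Hence $J\leq\varepsilon(N+2)$.

We have $I\leq\varepsilon+I'$, where $I'=\int_0^1\one\{w_t>\varepsilon g_t\}(w_t/g_t)\rd t$. Hard bounces have intensity $\one\{w_t>\varepsilon g_t\}w_t$, and $1-\re^{-4/g_t}\geq2/g_t$ because $g_t\geq4$. The exponential martingale of this point process gives $\E^z\re^{2I'-4J}\leq1$. By the Cauchy--Schwarz inequality, $\E^z\re^{I'}\leq(\E^z\re^{4\varepsilon(N+2)})^{1/2}\leq\re^{C\varepsilon}$.
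\end{proof}

\section{Proofs of main results}\label{sec:proofs}
We use two test functions,
\[
F(x,v)=|x|+\frac{\ip{x}{v}}{\lref|x|},\qquad F_p(x,v)=\Big|x-p+\frac v{\lref}\Big|^2\quad(p\in\R^d),
\]
with $F(0,v)=0$. From \eqref{eq:gen} we find, with $x\neq0$ in the first formula,
\begin{equation}\label{eq:virial}
\lref\,\mathcal LF\leq\frac1{|x|}-2\beta\,\frac{\ip{x}{\nabla U(x)}}{|x|},\qquad
\lref\,\mathcal LF_p=2-4\beta\,\ip{x-p}{\nabla U(x)} .
\end{equation}

\subsection{Exit from a large ball}\label{sec:exit}
In this subsection we work under the assumptions of Theorem~\ref{thm:linear}(\textsc a). They imply that $U_0$ has a minimiser $x_*$ and that $|\nabla W|=o(|\nabla U_0|)$. We decrease $r$ and increase $R_0$ so that (A1), and hence \eqref{eq:order}, holds for both $U$ and $U_0$ with the same $e$, and so that $|\nabla U|\leq2|\nabla U_0|$ for $|x|\geq R_0$. Convexity of the sublevel sets gives
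\begin{equation}\label{eq:quasi}
\ip{y-p}{\nabla U_0(y)}\geq0\qquad\text{whenever }U_0(p)\leq U_0(y).
\end{equation}

For an integer $L\geq2$ and a distant point $x_0$, put
\[
B=B(x_0,L),\qquad B'=B(x_0,L+1),\qquad\tau=L^2\wedge\inf\{t\geq0:|X_t-x_0|\geq L\},
\]
and $\alpha=\gamma(|x_0|-L-1)/2$. If $|x_0|\geq3(L+1)$, then $|y|/2\leq|x_0|-L-1\leq|y|$ on $B'$. So there is $R_L$ such that, for $|x_0|\geq R_L$, we have $\alpha\geq\gamma(1)/2$ and
\begin{equation}\label{eq:local}
|y|\geq L+R_0,\qquad\ip{y}{\nabla U(y)}\geq\alpha|y|,\qquad|\nabla W(y)|\leq\alpha/L\qquad(y\in B').
\end{equation}
We assume that $|x_0|\geq R_L$. \emph{Constants in this subsection depend on neither $L$ nor $x_0$.} The particle stays in $B'$ up to time $\tau+1$, so Dynkin's formula for $F$, with \eqref{eq:virial} and \eqref{eq:local}, gives
\begin{equation}\label{eq:beta}
\E^z\int_0^{\tau+1}\beta(Z_t)\rd t\leq\frac{CL}\alpha,\qquad x\in B .
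\end{equation}

\begin{lemma}[Superdiffusive exit]\label{lem:exit}
For all $z$, we have $\E^z\tau\leq CL^{2-1/d}\log L$.
\end{lemma}
\begin{proof}
For a Borel set $A\subset B$, let
\[
G(z,A)=\E^z\int_0^\tau\one_A(X_t)\rd t,\qquad G(A)=\sup_zG(z,A)\leq L^2 .
\]
We split $B$ into three classes of points and bound $G$ on each. Put $b=(d+2)\log L+3\alpha$, and note that $\osc_{B'}W\leq3\alpha$. For $x\in B$ let
\[
u_1(x)=\min_{D_1(x)}U_0,\qquad u_3(x)=\max_{D_3(x)}U_0 .
\]
By \eqref{eq:order} for $U_0$, we have $u_3(x)\leq U_0\leq u_1(x)$ on $D_2(x)$, and $u_1(x)\leq U_0\leq U_0(x)$ on $D_1(x)$.

\smallskip\noindent\emph{Step 1: flat points.}
Call $x\in B$ \emph{flat} if $u_1(x)-u_3(x)\leq2b$. Then $\osc_{D_2(x)}U\leq3b$. Lemma~\ref{lem:moves}(\textsc c), the Markov property at time $t$ and \eqref{eq:beta} give
\begin{equation}\label{eq:flat}
G(z,\{\text{flat points}\})\leq Cb\,\E^z\int_0^\tau\!\!\int_t^{t+1}\beta(Z_s)\rd s\rd t\leq\frac{CbL}{\alpha}\leq CL\log L .
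\end{equation}

\smallskip\noindent\emph{Step 2: few returns to a higher level.}
Let $u\in\R$ and let $A\subset B\cap\{U_0\geq u+b\}$ be a Borel set. Let $\Sigma\subset B\cap\{u_3\leq u\}$ be compact, and put $\tau'=\tau\wedge\inf\{t\geq0:X_t\in\Sigma\}$. We claim that
\begin{equation}\label{eq:escape}
G(A)\leq C\Big(1+\sup_z\E^z\int_0^{\tau'}\one_A(X_t)\rd t\Big).
\end{equation}
Let $x\in\Sigma$. The density of $\nu_3^x\otimes\psi$ with respect to $\pi$ is at most $\zeta m_0^{-1}\exp(\max_{D_3(x)}U)$. Since $\pi$ is invariant, the same bound holds at all later times for the process started from this law. Hence
\[
\int G(\cdot,A)\rd(\nu_3^x\otimes\psi)\leq\frac{L^2}{m_0}\int_A\exp\Big\{\max_{D_3(x)}U-U(y)\Big\}\rd y\leq\frac{L^2}{m_0}\vol(B)\,\re^{3\alpha-b}\leq C .
\]
By Lemma~\ref{lem:moves}(\textsc a), the law of $Z_{S_2\wedge1}$ dominates $c_0\nu_3^x\otimes\psi$. The strong Markov property then gives
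\[
G(z,A)\leq1+\E^zG(Z_{S_2\wedge1},A)\leq C+(1-c_0)G(A),\qquad x\in\Sigma .
\]
For arbitrary $z$, stopping at $\tau'$ yields $G(z,A)\leq\E^z\int_0^{\tau'}\one_A(X_t)\rd t+C+(1-c_0)G(A)$. Taking the supremum over $z$ proves \eqref{eq:escape}.

\smallskip\noindent\emph{Step 3: crossing points.}
Let $K(u)=B'\cap\{U_0\leq u\}$, a compact convex set. For each integer $i\geq0$ with $m_02^{i/L}\leq\vol(B')$, define the level
\[
\ell_i=\min\{u:\vol K(u)\geq m_02^{i/L}\}.
\]
The minimum exists by right continuity, and there are at most $CL\log L$ levels. Call $x\in B$ a \emph{crossing point} if $u_3(x)+b\leq\ell_i\leq U_0(x)$ for some $i$. Let $A$ be a compact set of points satisfying this for one given $i$. Then \eqref{eq:escape}, with $u=\ell_i-b$ and $\Sigma=A$, gives $G(A)\leq C$. By inner regularity of the measures $G(z,\cdot)$, and summing over $i$,
\begin{equation}\label{eq:crossing}
G(\{\text{crossing points}\})\leq CL\log L .
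\end{equation}

\smallskip\noindent\emph{Step 4: geometry at the remaining points.}
Let $x\in B$ be neither flat nor crossing, and put $K=K(U_0(x))$. Since $D_1(x)\subset K$, we have $\ell_0\leq U_0(x)$. Let $i$ be the largest index with $\ell_i\leq U_0(x)$. Then $\ell_i<u_3(x)+b<u_1(x)-b$ and $\vol K<m_02^{(i+1)/L}$. Put $j=\lfloor i/L\rfloor$, and let $A_j$ be the set of remaining points with this value of $j$. For $x\in A_j$ we have
\begin{equation}\label{eq:volumes}
U_0(x)\geq\ell_{jL}+b,\qquad\vol K(\ell_i)\geq2^{-1/L}\vol K,\qquad\vol K(\ell_{jL})\geq\tfrac12\vol K .
\end{equation}
Let $p_j$ be the centroid of $K(\ell_{jL})$. We claim that
\begin{equation}\label{eq:wide}
\ip{y-p_j}{\nabla U_0(y)}\geq cL^{1/d}\,|\nabla U(y)|,\qquad x\in A_j,\ y\in D_1(x).
\end{equation}

Let $\nu=\nabla U_0(y)/|\nabla U_0(y)|$, and let $\omega$ be the width of $K$ in the direction $\nu$. Both $x$ and $y$ lie in $K$, and $\ip{x-y}{\nu}\geq\delta$ by \eqref{eq:order}. So $\omega\geq\delta$. Consider the homothety of ratio $\delta/\omega$ centred at a maximiser of $\ip{\cdot}{\nu}$ on $K$. It maps $K$ into $K\cap\{q:\ip{q-y}{\nu}\geq0\}$. On the other hand $\ell_i\leq U_0(y)$, so by \eqref{eq:quasi} the subset $K(\ell_i)$ of $K$ lies in the opposite half-space. By \eqref{eq:volumes}, $(\delta/\omega)^d\leq1-2^{-1/L}\leq1/L$, that is, $\omega\geq\delta L^{1/d}$.

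Every section of $K$ orthogonal to $\nu$ has area at most $d\vol(K)/\omega$, because $K$ contains two cones over that section with total height $\omega$. Let $q$ be uniformly distributed in $K(\ell_{jL})$. The variable $\ip{y-q}{\nu}$ is non-negative, and by \eqref{eq:volumes} its density is at most $2d/\omega$. Its mean $\ip{y-p_j}{\nu}$ is therefore at least $\omega/(4d)$. This proves \eqref{eq:wide}.

\smallskip\noindent\emph{Step 5: time spent at the remaining points.}
We apply Step~2 with $A=A_j$, $u=\ell_{jL}$ and $\Sigma=B\cap\{U_0\leq u\}$. Let $\varphi(y,v)=\beta(y,v)\ip{y-p_j}{\nabla U_0(y)}_+$. For $t<\tau'$ we have $U_0(X_t)>u\geq U_0(p_j)$, so by \eqref{eq:quasi} the positive part can be dropped at these times. Dynkin's formula for $F_{p_j}$, with \eqref{eq:virial}, \eqref{eq:local} and \eqref{eq:beta}, gives
\[
\E^z\int_0^{\tau'}\varphi(Z_t)\rd t\leq CL^2+(2L+1)\frac\alpha L\,\E^z\int_0^{\tau'}\beta(Z_t)\rd t\leq CL^2 .
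\]
By \eqref{eq:wide} and Lemma~\ref{lem:moves}(\textsc b), there is $c_1>0$ such that, when $X_t\in A_j$, the event $\mathcal E_t=\{\int_t^{t+1}\varphi(Z_s)\rd s\geq c_1L^{1/d}\}$ has probability at least $c_0$ given the past. Treating the times $t>\tau'-1$ separately, we obtain
\[
c_0\,\E^z\int_0^{\tau'}\one_{A_j}(X_t)\rd t\leq\E^z\int_0^{\tau'}\one_{\mathcal E_t}\rd t\leq1+\frac1{c_1L^{1/d}}\,\E^z\int_0^{\tau'}\varphi(Z_s)\rd s\leq CL^{2-1/d}.
\]
Hence $G(A_j)\leq CL^{2-1/d}$ by \eqref{eq:escape}. There are at most $C\log L$ values of $j$. Adding \eqref{eq:flat} and \eqref{eq:crossing} completes the proof.
\end{proof}

\begin{lemma}[Approximate self-contraction]\label{lem:error}
Let the process start at $z=(x_0,v)$. There is a random variable $\xi\in[0,2L]$, determined by the path up to time $\tau$, such that $\E^z\xi\leq CL^{1-1/(4d)}(\log L)^{1/4}$ and, almost surely,
\[
|X_t-p|\leq|X_s-p|+\xi\quad\text{for all }s\leq t\leq\tau\text{ and all $p$ with }U_0(p)\leq\min_{[s,t]}U_0(X_\cdot).
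\]
\end{lemma}
\begin{proof}
Write $\Delta V_t=V_t-V_{t-}$. Since $\psi$ is centred,
\[
M_t=\int_0^tV_s\rd s+\frac1{\lref}\sum_{S_k\leq t}\Delta V_{S_k}\qquad\text{and}\qquad M_t'=\int_0^t\ip{X_s-x_0}{\mathrm{d}M_s}
\]
are martingales of finite variation. The jumps of $M$ have size at most $2/\lref$ and occur at rate $\lref$. Define
\[
\Xi=1+\frac\tau L+\sup_{t\leq\tau}|M_t|+\frac1L\sup_{t\leq\tau}|M_t'|+\sum_{\text{bounces }t\leq\tau}|\Delta V_t|\frac{|\nabla W(X_t)|}{|\nabla U(X_t)|}.
\]
The last sum has mean $2\E^z\int_0^\tau\beta(Z_t)|\nabla W(X_t)|\rd t$, which is at most $C$ by \eqref{eq:local} and \eqref{eq:beta}. Doob's inequality and $\tau\leq L^2$ then give $\E^z\Xi\leq C(1+\sqrt{\E^z\tau})$.

At a bounce, $\Delta V=-|\Delta V|\,n(X)$. So on every path, for all $p$ and $s\leq t$,
\[
F_p(Z_t)-F_p(Z_s)=\frac{2(t-s)}{\lref}+2\ip{x_0-p}{M_t-M_s}+2(M_t'-M_s')-\frac2{\lref}\sum|\Delta V|\,\ip{X-p}{n(X)},
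\]
where the sum is over the bounces in $(s,t]$. Let $s,t,p$ be as in the statement and put $\ell=|X_s-p|$. During $[s,t]$ we have $|X-p|\leq\ell+2L$, and \eqref{eq:quasi} gives $-\ip{X-p}{n(X)}\leq(\ell+2L)|\nabla W|/|\nabla U|$. Also $|x_0-p|\leq\ell+L$, and $F_p-\lref^{-2}$ differs from $|x-p|^2$ by at most $2|x-p|/\lref$. Therefore
\[
|X_t-p|^2\leq\ell^2+C(\ell+L)\,\Xi,\qquad\text{and so}\qquad|X_t-p|\leq\ell+C\,\Xi+\sqrt{CL\,\Xi}.
\]
Since also $|X_t-p|\leq\ell+2L$, we may take $\xi=\min\{2L,C'\sqrt{L\,\Xi}\}$ with $C'$ large. The bound on $\E^z\xi$ follows from Jensen's inequality and Lemma~\ref{lem:exit}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}
Since $V$ may be replaced by $V^\theta$, it suffices to prove the theorem for one value of $\kappa$. The bounds on $\tmix$ then follow from Section~\ref{sec:background}.

\subsubsection*{Condition \textup{(\textsc a)}}
Start the process at $(x_0,v)$ and let $Y=|X_\tau-x_0|-C_d\xi$, with $C_d$ from Lemma~\ref{lem:curve}. We have $|X_\tau-x_0|=L$ unless $\tau=L^2$, and the latter has probability at most $\E\tau/L^2$. By Lemmas~\ref{lem:exit} and~\ref{lem:error}, we can fix $L$ so large that $\E Y\geq L/2$ for all $v$ and all $|x_0|\geq R:=R_L$. Since $|Y|\leq(1+2C_d)L$, there are $\theta>0$ and $\rho<1$ such that $\E\re^{-\theta Y}\leq\rho$ for all these starting points.

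Now iterate. Put $T_0=0$. As long as $|X_{T_k}|\geq R$, let $T_{k+1}-T_k$, $\xi_k$ and $Y_k$ be the variables $\tau$, $\xi$ and $Y$ for the process restarted at $T_k$, with centre $x_0=X_{T_k}$. On the event $\{\sigma_R>NL^2\}$ the first $N$ steps are defined and \eqref{eq:contract} holds. Lemma~\ref{lem:curve} then gives $\sum_{k<N}Y_k\leq C_d|x-x_*|$. By the strong Markov property,
\[
\P^z(\sigma_R>NL^2)\leq\re^{\theta C_d|x-x_*|}\,\E^z\prod_{k<N}\one\{|X_{T_k}|\geq R\}\re^{-\theta Y_k}\leq\re^{\theta C_d|x-x_*|}\rho^N .
\]
Lemma~\ref{lem:criterion}(\textsc b) applies with $\Phi(x)=\theta C_d|x|$.

\subsubsection*{Condition \textup{(\textsc b)}}
For large $|x|$, \eqref{eq:virial} gives $\mathcal LF\leq C/|x|-c\beta|\nabla U|$. By Lemma~\ref{lem:moves}(\textsc b), $\E^zF(Z_1)-F(z)\leq-c$ for large $|x|$. Moreover $|F(Z_s)-F(z)|\leq1+2/\lref$ for $s\leq1$. Hence, for small $a>0$, the function $V=\exp\{a(F+1/\lref)\}$ satisfies the conditions of Lemma~\ref{lem:criterion}(\textsc a).\qed

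\subsection{Proof of Theorem~\ref{thm:general}}
\subsubsection*{Part \textup{(\textsc a)}}
Since $U\to\infty$, for each $\varepsilon\leq1/4$ Lemma~\ref{lem:ascent} applies at all large $|x|$. Write $\Psi(X_1)-\Psi(x)=I-I^-$, where $I$ is as in that lemma and $I^-\geq0$ is the total decrease of $\Psi(X_t)$ on $[0,1]$. By \eqref{eq:order} and $|\nabla U|\geq g(U)$, we have $\Psi\leq\Psi(x)-\delta$ on $D_1(x)$. So $\P^z(I^-\geq\delta)\geq c_0$ by Lemma~\ref{lem:moves}(\textsc a), and
\[
\frac{P^1V(z)}{V(z)}=\E^z\re^{I-I^-}\leq\E^z(\re^I-1)+\E^z\re^{-I^-}\leq\re^{C\varepsilon}-c_0(1-\re^{-\delta}).
\]
This is less than $1$ for small $\varepsilon$. Also $P^sV\leq\re^{C\varepsilon}V$ for $s\leq1$, so Lemma~\ref{lem:criterion}(\textsc a) applies.

\subsubsection*{Part \textup{(\textsc b)}}
Choose $M\geq1$ with $\Lambda\leq M^2$. Lemma~\ref{lem:ascent}, with $g\equiv1/a$ and $\varepsilon=Ma$, and the Markov property give
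\begin{equation}\label{eq:climb}
\E^z\exp\Big\{a\sup_{t\leq k}\big[U(X_t)-U(x)\big]\Big\}\leq\re^{Cak},\qquad z\in\mathcal Z,\ k\in\mathbb N,\ 0<a\leq\frac1{4M}.
\end{equation}
Split according to $\lceil S_1\rceil=k$ and use the Cauchy--Schwarz inequality. For some small $a_1>0$ this yields
\begin{equation}\label{eq:climbS}
\E^z\re^{a_1[U(X_{S_1})-U(x)]}\leq\sum_{k\geq1}\re^{Ca_1k-\lref(k-1)/2}=:C_1<\infty .
\end{equation}

Let $O=\{|x|>R_0\}$ and $Q_O=\one_OQ\one_O$. We first show that $Q_O$ has norm less than $1$ on $L^2(\bar\pi)$, by a path argument in the spirit of \cite{DS}. Let $f\in L^2(\bar\pi)$ vanish outside $O$, and put $\Gamma(x)=\int(f(x)-f(y))^2\nu_1^x(\mathrm{d}y)$ for $x\in O$. Starting from $y_0=x\in O$, draw $y_{k+1}\sim\nu_1^{y_k}$ until the first index $N$ with $y_N\notin O$. Each step has length at most $1$ and lowers $U$ by at least $\delta$, so $N$ is finite. Since $f(x)=\sum_{k<N}(f(y_k)-f(y_{k+1}))$, the Cauchy--Schwarz inequality gives
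\[
f(x)^2\leq2\sum_{k\geq0}(k+1)^2\,\E\big[\Gamma(y_k);k<N\big].
\]
For $k\geq1$, the law of $y_k$ on $\{k<N\}$ has density at most $1/m_0$. It is carried by the points $y\in O$ with $|y-x|\leq k$ and $\re^{-U(x)}\leq\re^{-k\delta}\re^{-U(y)}$. Integrating in $x$, we find
\[
\bar\pi(f^2)\leq C\sum_{k\geq0}(k+1)^{d+2}\re^{-k\delta}\int_O\Gamma\rd\bar\pi\leq C\iint(f(x)-f(y))^2Q(x,\mathrm{d}y)\bar\pi(\mathrm{d}x),
\]
where the last step uses Lemma~\ref{lem:moves}(\textsc a). The double integral equals $2\bar\pi(f^2)-2\bar\pi(fQ_Of)$. The operator $Q_O$ is self-adjoint and $|\bar\pi(fQ_Of)|\leq\bar\pi(|f|Q_O|f|)$. So its norm is at most some $\rho<1$.

Let $h_k=Q_O^k\one_O$, the probability that the chain stays in $O$ for $k$ steps. Its $L^2(\bar\pi)$ norm is at most $\rho^k$, and $U\leq U(x)$ on $D_1(x)$. Hence, for $x\in O$ and $a\leq1/2$,
\[
\nu_1^x(h_k)\leq\min\{1,C\re^{U(x)/2}\rho^k\}\leq C\re^{aU(x)}\rho^{2ak}.
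\]
For $x\in O$, the measure $Q'(x,\cdot)=Q(x,\cdot)-c_0\nu_1^x$ is non-negative with mass $1-c_0$. By H\"older's inequality and \eqref{eq:climbS}, if $a>0$ is small enough then, for some $\rho'<1$,
\[
Q'\re^{aU}\leq(1-c_0)^{1-a/a_1}C_1^{a/a_1}\re^{aU}\leq\rho'\re^{aU}.
\]
The numbers $H_k=\sup\re^{-aU}h_k\leq1$ therefore satisfy $H_{k+1}\leq C\rho^{2ak}+\rho'H_k$, so $H_k\leq C\re^{-ck}$. Using \eqref{eq:climbS} again, with $k=\lfloor\lref t/2\rfloor$,
\[
\P^z(\sigma_{R_0}>t)\leq\E^zh_k(X_{S_1})+\P(S_{k+1}>t)\leq C\re^{aU(x)-ct}.
\]
We may take $a\leq\kappa$, and Lemma~\ref{lem:criterion}(\textsc b) completes the proof.\qed

\subsection{The examples and the Central Limit Theorem}\label{sec:examples}
\begin{proof}[Verification of \textup{(A1)} in Example~\ref{ex:glm}]
Write $\nabla U(y)=\nabla U(0)+\sum_i\chi_i(y)a_i$, where $\chi_i(y)=\phi_i'(\ip{a_i}{y})-\phi_i'(0)$. By convexity, $\chi_i(y)\ip{a_i}{y}\geq0$. The vector $(\ip{a_i}{x})_{i\leq m}$ has finitely many possible sign patterns. So for each $x$ there is $q$ with the same pattern, with $|q|\leq C$, and with $|\ip{a_i}{q}|\geq1$ whenever $\ip{a_i}{q}\neq0$.

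Let $|y-x|\leq1$. If $|\ip{a_i}{x}|>|a_i|$, then $\chi_i(y)\ip{a_i}{q}\geq|\chi_i(y)|$. Otherwise $|\chi_i(y)|\leq C$. Hence $\ip{\nabla U(y)}{q}\geq c|\nabla U(y)|-C_2$. For large $|x|$, convexity also gives $\ip{\nabla U(y)}{y/|y|}\geq\gamma_0$ for some $\gamma_0>0$, and so $\ip{\nabla U(y)}{x/|x|}\geq\gamma_0-2|\nabla U(y)|/|x|$. The bounded vector $\tilde q=q+(C_2+1)x/(\gamma_0|x|)$ thus satisfies $\ip{\nabla U(y)}{\tilde q}\geq1+\frac c2|\nabla U(y)|$ for large $|x|$. Take $e=\tilde q/|\tilde q|$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:spiral}]
The phase $\omega=\vartheta-s^{1/4}$ satisfies $|\nabla\omega|=O(s^{-3/4})$ and $\|\nabla^2\omega\|=O(s^{-7/4})$, so $\nabla^2U$ is bounded. A spiral of constant $\omega$, parametrised by $s\geq1$, has speed at most $2s^{1/4}$, and along it $\mathrm{d}U/\mathrm{d}s\geq s^{1/2}$. Hence $|\nabla U|\geq s^{1/4}/2$. Theorem~\ref{thm:general}(\textsc a) applies with $g(u)=c(1+u)^{1/6}$. This gives $\Psi$ of order $|x|^{5/4}$, and the upper bound.

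For the lower bound, start at a point with $|x|=R$ and $\cos\omega=1$, so that $U(x)=R^{3/2}$. Wherever $s\geq0.9R$ and $U<1.5R^{3/2}$, we have $\cos\omega>0$. Along a path that reaches the circle $s=0.9R$ while keeping $U<1.5R^{3/2}$, the phase thus changes by less than $\pi/2$. The polar angle must then change by at least $(1-0.9^{1/4})R^{1/4}-\pi/2$, which takes time more than $cR^{5/4}$ for large $R$. By \eqref{eq:climb}, the probability that $U(X_t)$ reaches $1.5R^{3/2}$ within that time is at most $\exp\{CR^{5/4}-cR^{3/2}\}$, which tends to $0$. Since $\bar\pi(B(0,0.9R))\to1$, we get $\tmix\geq cR^{5/4}$ for large $R$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:clt}]
We have $|f|\leq CV^{1/2}$, and the process is $V^{1/2}$-uniformly ergodic. So $\hat f=\int_0^\infty[P^tf-\pi(f)]\rd t$ satisfies $|\hat f|\leq CV^{1/2}$, and it lies in $L^2(\pi)$. Since $P^t\hat f-\hat f=-\int_0^tP^s[f-\pi(f)]\rd s$, the function $f-\pi(f)$ is in the range of the $L^2(\pi)$ generator. By \cite{Bha}, an ergodic Markov process satisfies the central limit theorem for every function in this range, from every starting point whose law converges to $\pi$ in total variation.
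\end{proof}

\end{document}
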